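# On the probability mass lost by the generalized Jaffray algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithm G, Baroni and Vicig's extension of Jaffray's maximum-entropy algorithm, may stop before it has distributed a unit of mass. We determine how little it can distribute. For upper envelopes of $m$ probabilities on at most $N$ atoms, $2\le m\le N$, the worst-case mass is $m^{-1/2}N^{-\theta_m}$ up to factors polylogarithmic in $N$, where $\theta_m=(2^{m-1}-1)/(2^m-1)$. The exact order is $N^{-1/3}$ for two probabilities and $1/N$ for arbitrary coherent upper probabilities. We also exhibit envelopes of three probabilities on which the algorithm returns a probability whose entropy tends to zero, while the optimum is $\log N-o(1)$.

**Keywords:** Coherent upper probabilities, Maximum entropy, Max-min fairness, Diophantine approximation.

## 1 Introduction

Jaffray's algorithm [8] finds the probability of largest entropy among those dominated by a submodular upper probability $\overline P$, a problem now known to be solvable in strongly polynomial time [10]. Without submodularity its output may exceed $\overline P$ on some events. Baroni and Vicig [1] removed this defect with their *algorithm G*. Its output $P_G$ is always dominated by $\overline P$, but it may happen that $P_G(\Omega)<1$. They give an envelope of two probabilities for which $P_G(\Omega)=0.98$, and find that a loss is rare on small random inputs.

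We ask how large the loss can be, and how it depends on the number of probabilities that generate $\overline P$. Let $\mu(N,m)$ be the infimum of $P_G(\Omega)$ over the upper envelopes of at most $m$ probabilities on at most $N$ atoms. Let $\mu(N)$ be the infimum with no restriction on $m$, that is, over all coherent upper probabilities [11]. Logarithms are to base 2, except for $\ln$. Our main result is that, for an absolute constant $C$, all $N\ge4$ and all $2\le m\le N$,

$$\frac{1}{C(\log N)^6}\;\le\;\sqrt m\,N^{\theta_m}\mu(N,m)\;\le\;C\sqrt{\log\log N},\qquad \theta_m=\frac{2^{m-1}-1}{2^m-1}.\tag{1}$$

For $m=2,3,4,5$ the exponents are $1/3,\ 3/7,\ 7/15,\ 15/31$. At the two ends of the range we obtain bounds without logarithms:

$$\tfrac19N^{-1/3}\le\mu(N,2)\le28N^{-1/3},\qquad \frac1N\le\mu(N)\le\frac{16}{N}.\tag{2}$$

We know of no earlier worst-case analysis of algorithm G. The closest work concerns resource allocation, since the algorithm is an instance of the progressive filling procedure for max-min fairness [2]. Bertsimas, Farias and Trichakis [3] and Cao, Ding and Granot [4] determined the price of max-min fairness over arbitrary compact convex utility sets, with each utility measured against its own maximum. There the worst-case share of the optimum that is retained has order $1/N$. Those results take no account of coherence or of the number $m$. Our tools come from work on lattice polytopes [7, 9, 12] and on subset sums [6], and are credited where they are used.

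Section 2 recalls algorithm G. Section 3 constructs unfavourable inputs, and section 4 proves the corresponding guarantees. Section 5 shows that the entropy error can be asymptotically as large as possible even when no mass is lost. Section 6 lists what remains open.

## 2 Algorithm G

Throughout, $\overline P(S)=\max_jP_j(S)$ for $S\subseteq\Omega$, where the $P_j$ are probabilities on a finite set $\Omega$. As in [1], atoms of upper probability zero are discarded.

The algorithm builds a distribution $p_G$, with additive extension $P_G$, starting from $B_0=\emptyset$. Iteration $k$ chooses a set $A_k$ that minimizes

$$\frac{\overline P(S)-P_G(S\cap B_{k-1})}{|S\setminus B_{k-1}|}$$

over all $S\not\subseteq B_{k-1}$. It assigns the minimum value $\alpha_k$ to every atom of $A_k\setminus B_{k-1}$ and puts $B_k=B_{k-1}\cup A_k$. The algorithm stops when $B_k=\Omega$. We use three facts from [1].

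**Properties of algorithm G**

1. $0<\alpha_1\le\alpha_2\le\cdots$ ([1], Proposition 3);
2. $P_G(A_k)=\overline P(A_k)$ for every $k$ ([1], equation (4));
3. $P_G(S)\le\overline P(S)$ for every $S$ ([1], Proposition 5).

They allow us to recognize the output without running the algorithm. The criterion is the standard bottleneck characterization of max-min fairness ([2], section 6.5.2), whose short proof we include.

**Proposition 1** *An additive measure $P$ equals $P_G$ if and only if*

*(a) $P(S)\le\overline P(S)$ for every $S$;*

*(b) every atom $\omega$ lies in a set $A_\omega$ such that $P(A_\omega)=\overline P(A_\omega)$ and $P(\omega')\le P(\omega)$ for all $\omega'\in A_\omega$.*

*Proof.* By Properties 1–3, $P_G$ satisfies both conditions, with $A_\omega=A_k$ for $\omega\in A_k\setminus B_{k-1}$.

Suppose that two different measures $P,P'$ satisfy them. Among the atoms where they differ choose $\omega$ minimizing $\min\{P(\omega),P'(\omega)\}$, and say $P(\omega)<P'(\omega)$. Let $A_\omega$ be given by (b) for $P$. If some $\omega'\in A_\omega$ had $P'(\omega')<P(\omega')$, then $P'(\omega')<P(\omega)$, against the choice of $\omega$. Hence $P'(A_\omega)>P(A_\omega)=\overline P(A_\omega)$, contradicting (a). □

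We call $A_\omega$ a *bottleneck* of $\omega$. Condition (b) shows that lost mass cannot simply be put back. No value of $p_G$ can be increased without decreasing another, and the normalized measure $P_G/P_G(\Omega)$ exceeds $\overline P$ by the factor $1/P_G(\Omega)$ on every bottleneck.

**Example 1** Let $\Omega$ have 19 atoms, divided into four classes, with the following values on each atom.

| Class | Atoms | $P_1$ | $P_2$ | $P$ |
|---|---|---|---|---|
| $T$ | 2 | 0.14 | 0 | 0.08 |
| $X$ | 3 | 0 | 0.24 | 0.08 |
| $D$ | 2 | 0 | 0.02 | 0.02 |
| $F$ | 12 | 0.06 | 0.02 | 0.02 |

If $S$ meets $X$ or misses $T$, then $P(S)\le P_2(S)$. Otherwise $P(S)\le P_1(S)$. The three measures agree on $D\cup\{f\}$ for $f\in F$, and on $T\cup D\cup\{x\}$ for $x\in X$. These sets provide a bottleneck for every atom. Thus $P_G=P$ for the envelope of $P_1$ and $P_2$, and $P_G(\Omega)=0.68$. □

## 3 Constructing unfavourable inputs

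In Example 1 every nonempty part of $T$ has enough slack under $P_1$ to pay for all of $D$, while the whole of $T$ has only a little more. We isolate this feature.

A *$(d,s,\lambda)$-barrier*, where $s$ and $s/\lambda$ are positive integers, is a set $T$ of $s$ elements with nonnegative additive measures $Q_1,\dots,Q_d$ such that

$$\max_jQ_j(S)\ge|S|+\lambda\quad(\emptyset\ne S\subseteq T),\qquad\quad Q_j(T)\le s+1+\lambda\quad(1\le j\le d).\tag{3}$$

**Proposition 2** *A $(d,s,\lambda)$-barrier yields an envelope of $d+1$ probabilities with*

$$|\Omega|=3s+1+\frac{s(s+1)}{\lambda}\le\frac{6s^2}{\lambda},\qquad P_G(\Omega)\le\frac4{s+2}.$$

*Proof.* Increasing the measures if necessary, assume $Q_j(T)=s+1+\lambda$ for all $j$. Put $w=s/\lambda\ge1$. Define measures $W_0,\dots,W_d$ and $g$ on four disjoint classes by the following values on each atom.

| Class | Atoms | $W_j\ (j\ge1)$ | $W_0$ | $g$ |
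|---|---|---|---|---|
| $T$ | $s$ | $wQ_j(\omega)$ | $0$ | $w$ |
| $X$ | $s+1$ | $0$ | $(s+1)w$ | $w$ |
| $D$ | $s$ | $0$ | $1$ | $1$ |
| $F$ | $(s+1)w$ | $s+1$ | $1$ | $1$ |

The number of atoms is $3s+1+(s+1)w\le6sw$. Each of $W_0,\dots,W_d$ has total mass $Z=(s+1)(s+2)w+s$. Let $\overline P$ be the envelope of the probabilities $P_j=W_j/Z$. We verify that $g/Z$ satisfies Proposition 1. For every $S$ and $j\ge1$,

$$W_0(S)-g(S)=w\big(s|S\cap X|-|S\cap T|\big),$$

$$W_j(S)-g(S)=w\big(Q_j(S\cap T)-|S\cap T|-|S\cap X|\big)-|S\cap D|+s|S\cap F|.$$

The first difference is nonnegative if $S$ meets $X$ or misses $T$. In the remaining case, (3) gives a $j$ for which the second is at least $w\lambda-s=0$. This proves (a).

All the differences vanish on $D\cup\{f\}$, $f\in F$, and on $T\cup D\cup\{x\}$, $x\in X$. The former sets are bottlenecks for the atoms of $D\cup F$, and the latter for those of $T\cup X$. This proves (b). Finally,

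$$P_G(\Omega)=\frac{(3s+2)w+s}{Z}\le\frac{4(s+1)w}{(s+1)(s+2)w}=\frac4{s+2}.\qquad\square$$

We therefore need large barriers with few measures. They are supplied by Sylvester-type sequences, of the kind used in [12, 9] to build large lattice simplices. For an integer $K\ge1$ put

$$\Pi_0=1,\qquad M_j=K\Pi_{j-1}+1,\qquad\Pi_j=\Pi_{j-1}M_j.$$

Induction on $j$ gives

$$\sum_{i=1}^j\frac K{M_i}=1-\frac1{\Pi_j},\qquad\Pi_j\ge K^{2^j-1}.\tag{4}$$

**Proposition 3** *For every real $y$ with $2\le y\le\Pi_d$ there is a $(d,s,1/K)$-barrier with $y/2<s+1\le y$. If $K=1$, then for the same $s$ and every integer $\ell\ge1$ there is a $(d\ell,s\ell,\ell)$-barrier.*

*Proof.* Choose $r\le d$ with $\Pi_{r-1}<y\le\Pi_r$. Put $k=\lfloor y/\Pi_{r-1}\rfloor$ and $s=k\Pi_{r-1}-1$. Then $1\le k\le M_r$ and $y/2<s+1\le y$, so $s\ge1$.

Let $T$ be the disjoint union of sets $T_1,\dots,T_r$, with $|T_j|=K(s+1)/M_j$ for $j<r$ and $|T_r|=k-1$. These sizes are integers, and by (4) their sum is $(s+1-k)+(k-1)=s$. Define

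$$Q_j(S)=\frac{M_j}{K}\,|S\cap T_j|\quad(j\le r),\qquad Q_j=0\quad(r<j\le d).$$

Then $Q_j(T)=s+1$ for $j<r$, and $Q_r(T)=s+1+(k-M_r)/K\le s+1$.

If a nonempty $S$ had $Q_j(S)\le|S|$ for all $j$, then (4) would give

$$|S|=\sum_{j\le r}|S\cap T_j|\le|S|\sum_{j\le r}\frac K{M_j}<|S|.$$

So $Q_j(S)>|S|$ for some $j$. Since $KQ_j(S)$ is an integer, $Q_j(S)\ge|S|+1/K$. This proves the first assertion.

Now let $K=1$. For $S\subseteq T\times\{1,\dots,\ell\}$ let $S_a\subseteq T$ be its section at $a$, and put $Q_{j,a}(S)=\ell Q_j(S_a)$. Each of these $d\ell$ measures has total mass at most $s\ell+\ell$. If $S\ne\emptyset$ and $S_a$ is a largest section, then for some $j$ we have $Q_{j,a}(S)\ge\ell(|S_a|+1)\ge|S|+\ell$. □

**Proposition 4** *Let $N\ge4$.*

*(i) For every $m\ge2$, $\mu(N,m)\le28N^{-\theta_m}$.*

*(ii) If $d=\lceil\log\log N\rceil$ and $24d\le m\le N$, then $\mu(N,m)\le272\sqrt{d/(mN)}$.*

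*(iii) $\mu(N)\le16/N$.*

*Proof.* (i) Put $K=\lceil N^{1/(2^m-1)}\rceil$ and $y=\sqrt{N/(6K)}$. Then

$$N^{\theta_m}/\sqrt{12}\le y\le K^{2^{m-1}-1}\le\Pi_{m-1}.$$

It suffices to show $\mu(N,m)\le8/y$, which is trivial if $y<2$. Otherwise Propositions 3 and 2, with $d=m-1$, give an envelope of $m$ probabilities on at most $6Ky^2=N$ atoms with $P_G(\Omega)\le4/(s+2)\le8/y$.

(ii) Take $K=1$, so that $\Pi_d\ge2^{2^{d-1}}\ge\sqrt N$. Put $\ell=\lfloor m/(24d)\rfloor\ge m/(48d)$ and $y=\sqrt{N/(6\ell)}$. Then $2\le y\le\Pi_d$, and Proposition 3 gives a $(d\ell,s\ell,\ell)$-barrier with $y/4<s<y$. The resulting envelope has $d\ell+1\le m$ probabilities and at most $6s^2\ell\le N$ atoms, and

$$P_G(\Omega)\le\frac{16}{y\ell}=16\sqrt{\frac6{\ell N}}\le272\sqrt{\frac d{mN}}.$$

(iii) We may assume $N>16$. Taking $K=d=1$ and $y=2$ gives an $(\ell,\ell,\ell)$-barrier for every $\ell$, hence an envelope on $4\ell+2$ atoms with $P_G(\Omega)\le4/(\ell+2)$. Choose $\ell=\lfloor(N-2)/4\rfloor$. □

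## 4 Guarantees for algorithm G

Fix an envelope of $P_1,\dots,P_m$, $m\ge2$, on at most $N$ atoms, $N\ge4$. We may assume that some mass is lost, and write

$$1/P_G(\Omega)=1+2c,\qquad c>0.$$

Our task is to bound $c$. Define the additive set functions

$$g=(1+2c)N\,P_G,\qquad v_j=(1+2c)N\,P_j-g,\qquad v=(v_1,\dots,v_m).$$

Vector inequalities are coordinatewise, $\|\cdot\|$ is the maximum norm, $\mathbf 1$ is the all-ones vector and $e_j$ is the $j$-th unit vector. We have $g(\Omega)=N$ and $v(\Omega)=2cN\mathbf 1$.

Call a vector *negative* if all its coordinates are strictly negative. Property 3 says that

$$v(S)\text{ is not negative for any }S\subseteq\Omega.\tag{5}$$

Fix a bottleneck $A_\omega$ for each atom. Then

$$v(S)\ge-g(S)\mathbf 1\ \text{ for all }S,\qquad v(A_\omega)\le0,\qquad\|v(S)\|\le N\ \text{ for }S\subseteq A_\omega.\tag{6}$$

The first two statements follow from the definitions. The third follows from them, since $v(S)\le-v(A_\omega\setminus S)$.

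The arguments below show that, if $c$ were too large, pieces of bottlenecks could be assembled into a set violating (5).

**Proposition 5** *$P_G(\Omega)\ge1/N$ and $c\le\sqrt{mN}$.*

*Proof.* For each atom, $P_1(\omega)\le\overline P(A_\omega)=P_G(A_\omega)\le P_G(\Omega)$. Summing over $\omega$ gives the first bound.

Put $\tau=\sqrt{N/m}$ and $\Lambda=\{\omega:g(\omega)\le\tau\}$. At most $N/\tau$ atoms lie outside $\Lambda$, so (6) gives $v(\Lambda)\ge(2cN-N^2/\tau)\mathbf 1$. For $\omega\in\Lambda$ we have $A_\omega\subseteq\Lambda$ and $v(A_\omega\setminus\{\omega\})\le-v(\omega)$. Add the indicator vectors of these sets $A_\omega\setminus\{\omega\}$ and divide by $N$. The result is a vector $x\in[0,1]^\Lambda$ with

$$\sum_{\omega\in\Lambda}x_\omega v(\omega)\le(N/\tau-2c)\mathbf 1.$$

The vectors of $[0,1]^\Lambda$ giving the same sum form a polytope, any vertex of which has at most $m$ fractional coordinates. Rounding these down produces a set $S$ with $v(S)\le(N/\tau-2c+m\tau)\mathbf 1$. By (5), $2c\le N/\tau+m\tau=2\sqrt{mN}$. □

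For small $m$ we need a finer argument, which uses just one bottleneck for each probability. Since $v_j(\Omega)\ge c\sum_\omega(1+g(\omega))$, some atom $\omega_j$ has $v_j(\omega_j)\ge c(1+g(\omega_j))$. Put

$$\tau_j=1+g(\omega_j),\qquad L_j=A_{\omega_j}\setminus\{\omega_j\}.$$

By (6), $v(L_j)\le-v(\omega_j)\le g(\omega_j)\mathbf 1$. Together with the bottleneck property and $v_j(\omega_j)\le N$, this gives

$$v_j(L_j)\le-c\tau_j,\qquad v(L_j)\le(\tau_j-1)\mathbf 1,\qquad v(\omega)\ge-\tau_j\mathbf 1\ \ (\omega\in L_j),\qquad1\le\tau_j\le N/c.\tag{7}$$

The sets $L_j$ may overlap. For two probabilities they can be handled directly.

**Proposition 6** *If $m=2$, then $P_G(\Omega)\ge\frac19N^{-1/3}$.*

*Proof.* It suffices to show that $c>4$ implies $c^3\le12N$, since then $c\le4N^{1/3}$ in all cases.

Let $\{j,k\}=\{1,2\}$, and consider the atoms of $L_j$ with $v_j(\omega)<0$. Each has $|v_j(\omega)|\le\tau_j$. Let $V_j$ consist of those with $v_k(\omega)\le(2/c)|v_j(\omega)|$, and $V'_j$ of the others.

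Suppose $|v_j(V'_j)|\ge c\tau_j/2$. Adding atoms one at a time, we find $Y\subseteq V'_j$ with $c\tau_j/2\le|v_j(Y)|<c\tau_j/2+\tau_j$. Then $v_k(Y)\ge\tau_j$, and (7) shows that $v(L_j\setminus Y)$ is negative. This is impossible, so (7) gives $|v_j(V_j)|>c\tau_j/2$.

Assume $\tau_1\le\tau_2$. In the same way choose $S_1\subseteq V_1$ and $S_2\subseteq V_2$ with

$$c\tau_1/2\le|v_1(S_1)|<c\tau_1/2+\tau_1,\qquad2\tau_2\le|v_2(S_2)|<3\tau_2.$$

These sets are disjoint, because a common atom would violate (5). By the definition of the $V_j$, we have $v_2(S_1)<2\tau_1$ and $v_1(S_2)\le6\tau_2/c\le6N/c^2$. Hence $v_2(S_1\cup S_2)<0$, and (5) forces

$$0\le v_1(S_1\cup S_2)\le-c/2+6N/c^2.\qquad\square$$

For general $m$ we need two tools. The first is a one-sided form of Dirichlet's approximation theorem, and is the source of the exponent $\theta_m$. Its strategy, which discards the very small coefficients and approximates the others simultaneously, follows Hensley [7] and Lagarias and Ziegler [9].

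**Proposition 7** *Let $u_1,\dots,u_d\in\mathbb R^m$ and let $\xi_1,\dots,\xi_d,a,b,E$ be positive reals, with $u_i\ge-a\mathbf 1$ and $\xi_i\|u_i\|\le b$ for all $i$. Put $K=\lceil ab/E^2\rceil$. There are integers $1\le t\le K^{2^d-1}$ and $0\le z_i\le2t\xi_i$ such that*

$$\sum_iz_iu_i\le t\sum_i\xi_iu_i+dE\,\mathbf 1.$$

*Proof.* Order the indices so that $\xi_1\ge\dots\ge\xi_d$, and put $t_k=K^{2^k-1}$. Let $k$ be the least index in $\{0,\dots,d-1\}$ with $t_k\xi_{k+1}a\le E$, or $k=d$ if there is none. For $1\le i\le k$ we have $t_{i-1}\xi_ia>E$, and therefore

$$\|u_i\|\le b/\xi_i\le ab\,t_{i-1}/E\le EK^{2^{i-1}}.$$

Divide the $i$-th side of $[0,1)^k$ into $K^{2^{i-1}}$ equal intervals. This gives $t_k$ boxes, so two of the points $(h\xi_1,\dots,h\xi_k)\bmod1$, $h=0,\dots,t_k$, share a box. The difference of their indices is an integer $1\le t\le t_k$ such that $t\xi_i$ is within $K^{-2^{i-1}}$ of an integer for all $i\le k$. If $k=0$, take $t=1$.

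For $i\le k$ let $z_i$ be an integer nearest to $t\xi_i$. Then $0\le z_i\le2t\xi_i$ and $\|(z_i-t\xi_i)u_i\|\le E$. For $i>k$ let $z_i=0$. Then $(z_i-t\xi_i)u_i\le t_k\xi_{k+1}a\mathbf 1\le E\mathbf 1$. Summing over $i$ concludes the proof. □

Proposition 7 uses many copies of each vector, whereas an atom can enter a set only once. The second tool supplies copies. Given an additive set function $f$, call a set a *bundle* if it is partitioned into nonempty *blocks* that all have the same value of $f$.

We use the sunflower lemma of Erdős and Rado [5]: among more than $q!(k-1)^q$ distinct sets of size $q$, there are $k$ whose pairwise intersections all coincide. Its use to find disjoint sets with equal sums goes back to Erdős and Sárközy [6].

**Proposition 8** *Let $|Y|\le N$, let $q\ge1$ be an integer, and let $f:2^Y\to\mathbb R^m$ be additive and take at most $2^q$ values. Then $Y$ can be partitioned into at most $1+2q^2\ln N$ bundles whose blocks have size at most $q$.*

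*Proof.* We show that any subset with $h\ge1$ elements contains such a bundle with $k=\lceil h/(2q^2)\rceil$ blocks. If $k=1$, take a singleton. Otherwise $h>q$, and some value of $f$ is shared by at least

$$2^{-q}\binom hq\ge\Big(\frac h{2q}\Big)^q>\big(q(k-1)\big)^q\ge q!\,(k-1)^q$$

subsets of size $q$. Choose $k$ of them by the sunflower lemma and delete their common intersection. The remaining sets are nonempty, disjoint and of equal value.

Remove bundles repeatedly in this way. After $r$ removals at most $N\exp(-r/(2q^2))$ elements remain, and this is less than 1 once $r>2q^2\ln N$. □

**Proposition 9** *There is an absolute constant $C_0$ such that*

$$1/P_G(\Omega)\le C_0\,2^mm^6(\log N)^4N^{\theta_m}.$$

*Proof.* We may assume $c>1$. Put $\gamma=2^{m-1}-1$, so that $\theta_m=\gamma/(2\gamma+1)$, and

$$q=\lceil m\log(4N^2+1)\rceil,\qquad R=2^m(1+2q^2\ln N),\qquad E=\frac c{3m^3R},\qquad K=\Big\lceil\frac{2qN}{E^2}\Big\rceil.$$

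We claim that

$$K^\gamma>\frac E{mq}.\tag{8}$$

Suppose that (8) fails. We construct a set violating (5).

*Step 1: forming bundles.* Round every coordinate of every $v(\omega)$ up to a multiple of $1/N$, and extend the result additively to $\tilde v$. Then $v(S)\le\tilde v(S)\le v(S)+\mathbf 1$. By (6), on the subsets of any one $L_j$ we have $\|\tilde v\|\le2N$, so $\tilde v$ takes at most $(4N^2+1)^m\le2^q$ values there.

Split $\bigcup_jL_j$ into fewer than $2^m$ cells according to membership in $L_1,\dots,L_m$, and apply Proposition 8 to each cell. We obtain at most $R$ disjoint bundles. Let bundle $i$ have $n_i$ blocks, each of value $u_i$ under $\tilde v$. Every $L_j$ is the union of the bundles in some index set $I_j$. By (7) and the bound on $\|\tilde v\|$,

$$u_i\ge-q\tau_j\mathbf 1,\qquad n_i\|u_i\|\le2N\qquad(i\in I_j).\tag{9}$$

Write $n=(n_i)$ and $Ux=\sum_ix_iu_i$. An integer vector $0\le z\le n$ describes a set $S$, formed by $z_i$ blocks of each bundle $i$, with $v(S)\le Uz$. Hence

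$$Uz\text{ is not negative for any integer vector }0\le z\le n.\tag{10}$$

*Step 2: reduction to $m-1$ bundles.* Fix $j$ and write $\tau=\tau_j$. Let $n^j$ agree with $n$ on $I_j$ and vanish elsewhere. By (7),

$$\beta:=Un^j=\tilde v(L_j)\le\tau\mathbf 1-c\tau e_j.$$

Thus $\beta_j<0$. Since $\beta$ is not negative, $\beta$ and $\mathbf 1$ are linearly independent.

Consider the cone of vectors $x\ge0$ supported on $I_j$ with $Ux\in\operatorname{span}(\beta,\mathbf 1)$. It is cut out of an orthant by $m-2$ linear equations, so a vector on an extreme ray has at most $m-1$ nonzero coordinates. By Carathéodory's theorem, $n^j$ is a sum of at most $R$ such vectors. The coefficients of $\beta$ in their images under $U$ add up to 1, so one coefficient is at least $1/R$. Scaling that summand down, we obtain a vector $0\le x\le n^j$ with at most $m-1$ nonzero coordinates and

$$Ux=\beta/R+\sigma\mathbf 1$$

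for some real $\sigma$.

The vector $n^j-x$ has at most $m-1$ fractional coordinates. Rounding them down and using (9),

$$U\lfloor n^j-x\rfloor\le\big(\tau-\tau/R-\sigma+(m-1)q\tau\big)\mathbf 1.$$

By (10), $\sigma+\tau/R\le\tau+(m-1)q\tau\le mq\tau$. Consequently

$$Ux\le mq\tau\,\mathbf 1-\frac{c\tau}R\,e_j.\tag{11}$$

*Step 3: passing to integers.* We find an integer vector $z^j$ with

$$0\le z^j\le\frac nm,\qquad Uz^j\le2mE\,\mathbf 1-\frac c{mR}\,e_j.\tag{12}$$

If $\tau\le2E/q$, take $z^j=\lfloor x/m\rfloor$. By (9) and (11),

$$Uz^j\le\big(q\tau+(m-1)q\tau\big)\mathbf 1-\frac{c\tau}{mR}\,e_j,$$

which implies (12) because $1\le\tau\le2E/q$.

If $\tau>2E/q$, apply Proposition 7 to the nonzero coordinates of $\xi=x/\tau$, with $a=q\tau$ and $b=2N/\tau$. The hypotheses hold by (9). Since $ab=2qN$, the value of $K$ is the one fixed above, whatever $\tau$ may be. We obtain an integer vector $z^j\ge0$ and an integer $t$ with

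$$1\le t\le K^\gamma\le\frac E{mq},\qquad z^j\le\frac{2t}\tau\,x\le\frac xm.$$

By (11),

$$Uz^j\le t\Big(mq\,\mathbf 1-\frac cR\,e_j\Big)+(m-1)E\,\mathbf 1\le mE\,\mathbf 1-\frac cR\,e_j,$$

which again implies (12).

*Step 4: assembling the set.* The integer vector $z=z^1+\dots+z^m$ satisfies $0\le z\le n$ and

$$Uz\le\Big(2m^2E-\frac c{mR}\Big)\mathbf 1=-m^2E\,\mathbf 1.$$

This contradicts (10) and proves (8).

By Proposition 5, $E^2\le N$, so $K\le3qN/E^2$. Using (8), $m\le q$ and $\gamma\ge1$, we get

$$E^{2\gamma+1}\le mq\,(3qN)^\gamma\le(3q)^{2\gamma+1}N^\gamma.$$

Thus $E\le3qN^{\theta_m}$ and $c\le9m^3qRN^{\theta_m}$. The statement follows from $q=O(m\log N)$ and $R=O(2^mm^2(\log N)^3)$. □

We can now collect the main result.

**Proposition 10** *The bounds (2) hold for all $N\ge4$. There is an absolute constant $C$ such that (1) holds for all $N\ge4$ and $2\le m\le N$.*

*Proof.* The bounds (2) follow from Propositions 4, 5 and 6.

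For the upper bound in (1), put $d=\lceil\log\log N\rceil$. Use Proposition 4(i) if $m<24d$. Otherwise use Proposition 4(ii) and $\theta_m<1/2$.

For the lower bound, suppose first that $2^m\le\log N$. Then $2^mm^6=O(4^m)=O((\log N)^2)$, and Proposition 9 suffices. If $2^m>\log N$, then

$$N^{1/2-\theta_m}=N^{1/(2^{m+1}-2)}\le2,$$

and Proposition 5 gives $1/P_G(\Omega)\le3\sqrt{mN}\le6\sqrt m\,N^{\theta_m}$. □

## 5 An analysis of the entropy error

Algorithm G may also return a probability whose entropy $H(P_G)$ is not maximal. In the experiments of [1], on four to seven atoms, the relative error in such cases averaged less than 1% and never exceeded 19.3%. Our construction shows that it can approach 100%.

**Proposition 11** *For arbitrarily large $N$ there is an envelope of three probabilities on $N$ atoms on which algorithm G returns a probability of entropy $O(N^{-1/3}\log N)$, while one of the three probabilities has entropy $\log N-O(N^{-1/3}\log N)$.*

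*Proof.* Let $K\ge6$ be an integer. A set of $K$ elements with $Q_1(S)=(1+1/K)|S|$ is a $(1,K,1/K)$-barrier. Apply the construction of Proposition 2. It gives probabilities $P_0,P_1$ on $\Omega$, with envelope $\overline P$ and

$$\varepsilon:=P_G(\Omega)\le\frac4{K+2}\le\frac12.$$

Add an atom $\omega^*$, null for $P_0$ and $P_1$. The number of atoms is now $N=|F|+3K+2$, where $|F|=(K+1)K^2$. Let $P^*$ be the probability that agrees with $P_G$ on $\Omega$ and gives $1-\varepsilon$ to $\omega^*$.

The envelope of $P_0,P_1,P^*$ dominates $P^*$ and coincides with $\overline P$ on the subsets of $\Omega$. The old atoms therefore keep their bottlenecks. The whole space is a bottleneck for $\omega^*$, since $1-\varepsilon\ge\varepsilon$. By Proposition 1, algorithm G returns $P^*$, and

$$H(P^*)\le-\varepsilon\log\varepsilon-(1-\varepsilon)\log(1-\varepsilon)+\varepsilon\log N=O(K^{-1}\log N).$$

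The probability $P_1$ is constant on $F$, and $P_1(F)=1-O(1/K)$. Hence

$$H(P_1)\ge P_1(F)\log|F|=\log N-O(K^{-1}\log N).$$

Since $N=\Theta(K^3)$, the statement follows. □

## 6 Conclusions

Two probabilities already suffice to make algorithm G lose almost all of the mass. Each further probability worsens the exponent $\theta_m$, reducing its distance from $1/2$ by about one half. Once $m$ exceeds $\log\log N$, the worst-case mass is $1/\sqrt{mN}$ up to logarithmic factors, until it reaches order $1/N$ at $m=N$. Obtaining total mass one does not certify that the entropy is nearly optimal, so the optimality test proposed in [1] remains useful even when only an approximation is sought.

For fixed $m\ge3$ we have determined the exponent but not the exact order: Propositions 4(i) and 9 differ by a factor of order $(\log N)^4$. The logarithms enter only through the formation of bundles, and we do not know whether they can be removed. The best constants in (2) also remain open.

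## References

[1] P. Baroni, P. Vicig, *On computing the maximum-entropy probability consistent with a capacity*.

[2] D. Bertsekas, R. Gallager, *Data Networks*, 2nd ed., Prentice Hall (Englewood Cliffs, 1992).

[3] D. Bertsimas, V. F. Farias, N. Trichakis, The price of fairness, *Operations Research*, **59** (2011) 17–31.

[4] Y. Cao, Y. Ding, D. Granot, Tight bounds for the price of fairness, arXiv:2311.18339.

[5] P. Erdős, R. Rado, Intersection theorems for systems of sets, *J. London Math. Soc.*, **35** (1960) 85–90.

[6] P. Erdős, A. Sárközy, Arithmetic progressions in subset sums, *Discrete Math.*, **102** (1992) 249–264.

[7] D. Hensley, Lattice vertex polytopes with interior lattice points, *Pacific J. Math.*, **105** (1983) 183–191.

[8] J.-Y. Jaffray, On the maximum-entropy probability which is consistent with a convex capacity, *Int. J. of Uncertainty, Fuzziness and Knowledge-Based Systems*, **3** (1995) 27–33.

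[9] J. C. Lagarias, G. M. Ziegler, Bounds for lattice polytopes containing a fixed number of interior points in a sublattice, *Canad. J. Math.*, **43** (1991) 1022–1035.

[10] T.-A. Vu, S. Destercke, F. Pichon, Upper entropy for 2-monotone lower probabilities, arXiv:2603.23558.

[11] P. Walley, *Statistical Reasoning with Imprecise Probabilities*, Chapman and Hall (London, 1991).

[12] J. Zaks, M. A. Perles, J. M. Wills, On lattice polytopes having interior lattice points, *Elem. Math.*, **37** (1982) 44–46.
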